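# Price discretization in stochastic dual dynamic programming with saddle-cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saddle-cuts let stochastic dual dynamic programming treat an auto-regressive price without fixing a price grid. We determine how many distinct prices the cuts must nevertheless use, in the worst case, to approximate a Lipschitz cost-to-go function with $n$ physical states and $m$ price states uniformly within $\varepsilon$. For fixed $n$ and $m$, the answer has order $\varepsilon^{-(2m+n)/4}$ if $n<2m$ and $\varepsilon^{-m}$ if $n>2m$. For $n=2m$ we find it up to a power of $\log(1/\varepsilon)$ and show that it is $o(\varepsilon^{-m})$. The lower bounds also apply to certifying the optimal value of linear programs whose only randomness is a first-order auto-regressive price. Finally, we prove that interpolation with weights depending only on the price needs, in the worst case, polynomially more cuts than saddle-cuts do.

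*Keywords:* stochastic programming, SDDP, saddle function, interpolation, lower bound

## 1. Introduction

We study multistage stochastic linear programs whose objective coefficients, called prices below, follow a linear recursion. Their cost-to-go functions are convex in the physical state $x\in\mathbb R^n$ and concave in the price state $y\in\mathbb R^m$. Stochastic dual dynamic programming (SDDP) [1] has traditionally handled them by replacing the price with a Markov chain [2], sometimes with interpolation between the Markov states [3; 4]. Downward, Dowson and Baucke [5] remove the prescribed grid by using the saddle-cuts of [6], and prove almost sure finite convergence.

Each saddle-cut is attached to one price, so a run of their algorithm still produces a price grid. We ask how coarse this grid can be, and how many cuts are saved in comparison with the older interpolation schemes.

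The complexity analyses of SDDP in [7; 8; 9] count iterations and do not address these questions. Approximation theory gives partial answers. A uniform grid attains error $\varepsilon$ with $O(\varepsilon^{-m})$ prices and no interpolation. Interpolation needs only $O(\varepsilon^{-m/2})$ nodes for a smooth function, a fact exploited in dual quantization [10]. The same order is necessary and sufficient for a single Lipschitz concave function [11]. Dudley's theorem [12], applied to a partial conjugate, gives $O(\varepsilon^{-(n+m)/2})$ saddle-cuts. These results place the exponent for the number of prices between $m/2$ and $\min\{m,(n+m)/2\}$, and we know of no sharper bounds. The difficulty is that one set of prices must serve all physical states, while the kinks in the price can move with the state.

We show that the exponent is $\min\{m,\ m/2+n/4\}$. The table gives worst-case orders for uniform error $\varepsilon$, over Lipschitz saddle functions on a cube of fixed dimension.

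| Method | Dimensions | Distinct prices | Cuts |
|---|---|---|---|
| Saddle-cuts | $n<2m$ | $\varepsilon^{-(2m+n)/4}$ | $\varepsilon^{-(n+m)/2}$ |
| Saddle-cuts | $n>2m$ | $\varepsilon^{-m}$ | $\varepsilon^{-(n+m)/2}$ |
| Weights depending only on $y$ | $n=1$ | $\varepsilon^{-3m/4}$ | $\varepsilon^{-1/2-3m/4}$ |
| Weights depending only on $y$ | $n\ge3$ | $\varepsilon^{-m}$ | $\varepsilon^{-n/2-m}$ |

In the omitted cases, $n=2m$ and $n=2$ respectively, the two neighbouring formulas coincide and hold up to a factor $\log^m(1/\varepsilon)$. The entry $\varepsilon^{-(n+m)/2}$ is the classical rate, included for comparison.

Thus one reservoir with a scalar price can require $\varepsilon^{-3/4}$ prices. Three reservoirs can require as many as a uniform grid, up to a constant factor. No other valid rule for combining information from the sampled prices does better. In that regime the worst-case advantage of saddle-cuts lies entirely in storing fewer cuts at each price.

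Section 2 defines the approximations being compared. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats $n=2m$. Section 6 transfers the lower bound to the optimal value of a problem with an auto-regressive price. Section 7 concludes.

## 2. Formulation

We separate controls from states, so that $n$ counts only quantities carried between stages. The expected cost-to-go functions satisfy $\mathcal V_{T+1}=0$ and

$$\mathcal V_t(x,y)=\mathbb E\ \min_{(u,x')\,:\,(x,u,x')\in Z_t^\omega}\ \big\{c_t^\top u+y'^\top Q_tu+\mathcal V_{t+1}(x',y')\big\},\qquad y'=B_t^\omega y+\beta_t^\omega .$$

The sets $Z_t^\omega$ are polyhedra, and the noise is finite and stagewise independent. Each $\mathcal V_t$ is convex in $x$ and concave in $y$ [5, Lemma 1].

Fix $n,m\ge1$ and put $X=[0,1]^n$, $Y=[0,1]^m$ and $M=[-1,1]^m$. Let $\mathcal F$ be the class of functions on $X\times Y$ that are convex in $x$, concave in $y$, and 1-Lipschitz. Lipschitz constants refer to $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. A member of $\mathcal F$ has at every point a subgradient in $x$ belonging to $[-1,1]^n$. Throughout, $\varepsilon>0$ is sufficiently small, and $c,C$ are positive constants depending only on $n$ and $m$.

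A *cut* for $S\in\mathcal F$ is a pair $(g,\ell)$, where $g\in Y$ is its *price* and $\ell$ is affine with $\ell\le S(\cdot,g)$ on $X$. A finite nonempty set $P$ of cuts defines the *saddle model* of [5],

$$\mathcal R_P(x,y)=\min_{\mu\in M,\ \varphi}\big\{y^\top\mu+\varphi:\ g^\top\mu+\varphi\ge\ell(x)\ \ \forall (g,\ell)\in P\big\}.$$

Here the Lipschitz parameter of [5] is $\nu=1$. A larger value only lowers the model.

Let $G$ be the set of prices in $P$, and let $W_g$ be the maximum of the cuts at $g$. For a probability vector $\lambda$ on $G$, write $\bar g=\sum_g\lambda_gg$. Linear programming duality gives

$$\mathcal R_P(x,y)=\max_\lambda\Big\{\sum_g\lambda_gW_g(x)-\|y-\bar g\|_1\Big\}.\tag{1}$$

A *fixed-weight model* evaluates the expression in braces at weights $\lambda(y)$ that do not depend on $x$. Linear and multilinear interpolation are examples, with $\bar g=y$. Another example uses the nearest Markov state, with the penalty ensuring a valid lower bound.

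The *error* of a model is $S$ minus the model. Let $N(\varepsilon)$ be the least number such that every $S\in\mathcal F$ has a saddle model with at most that many prices and error at most $\varepsilon$ on $X\times Y$. Define $K(\varepsilon)$ in the same way by counting cuts. Let $N^{\rm f}(\varepsilon)$ and $K^{\rm f}(\varepsilon)$ be the corresponding numbers for fixed-weight models. Prices, cuts and weights may all be tailored to $S$.

For a concave 1-Lipschitz function $f$ on $Y$, define

$$e(f;y,\lambda)=f(y)-\sum_g\lambda_gf(g)+\|y-\bar g\|_1 .$$

This is nonnegative by Jensen's inequality and the Lipschitz bound. Using all possible cuts at the prices in $G$ would give

$$S_G(x,y)=\min_{\mu\in M}\max_{g\in G}\big\{S(x,g)+\mu^\top(y-g)\big\}=S(x,y)-\min_\lambda e(S(x,\cdot);y,\lambda).\tag{2}$$

**Lemma 1.** *The function $S_G$ is the smallest member of $\mathcal F$ that agrees with $S$ on $X\times G$. Every saddle or fixed-weight model with prices in $G$ is at most $S_G$.*

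*Proof.* The first expression in (2) is concave and 1-Lipschitz in $y$. The second is a maximum over $\lambda$ of convex 1-Lipschitz functions of $x$. Hence $S_G\in\mathcal F$. We have $S_G\le S$, with equality on $X\times G$ by taking $\lambda$ to be a point mass. If $S'\in\mathcal F$ agrees with $S$ there, then $S'\ge S'_G=S_G$. The last statement follows from (1). □

Consequently, a lower bound on $S-S_G$ applies to every rule that is valid on $\mathcal F$ and uses only the slices $S(\cdot,g)$, $g\in G$.

## 3. Saddle function interpolation

We first recall Dudley's argument [12], which lets us choose the prices first and the cuts afterwards.

**Lemma 2.** *For $S\in\mathcal F$ and a finite nonempty $G\subset Y$, there is a set $P$ of at most $C\varepsilon^{-(n+m)/2}$ cuts, with prices in $G$, such that $\mathcal R_P\ge S_G-\varepsilon$. At any one price $g$, at most $C\varepsilon^{-n/2}$ cuts suffice for $W_g\ge S(\cdot,g)-\varepsilon$.*

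*Proof.* Put $F(x,\mu)=\max_{g\in G}\{S(x,g)-\mu^\top g\}$. At each $z\in X\times M$ there is a tight affine minorant $A_z(x,\mu)=\ell(x)-\mu^\top g$ of $F$, where $(g,\ell)$ is a cut and the gradient $p_z$ lies in $[-1,1]^{n+m}$.

Keep the cuts belonging to a maximal set of points whose vectors $z+p_z$ are more than $2\sqrt\varepsilon$ apart. There are at most $C\varepsilon^{-(n+m)/2}$ of them. For each $z$, some retained $z'$ satisfies

$$F(z)-A_{z'}(z)\le (p_z-p_{z'})^\top(z-z')\le\tfrac14|z+p_z-z'-p_{z'}|^2\le\varepsilon .$$

The first inequality comes from adding $F(z')-A_z(z')\ge0$. So the maximum of the retained minorants is at least $F-\varepsilon$. Adding $\mu^\top y$ and minimizing over $\mu$ proves the first statement. For the second, apply the same argument to $S(\cdot,g)$. □

Next we reduce the continuum of slices $S(x,\cdot)$ to $O(\varepsilon^{-n/2})$ concave functions. Lipschitz continuity alone would give $O(\varepsilon^{-n})$. We use the Moreau envelope

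$$\hat S(\xi,y)=\min_{x\in X}\big\{S(x,y)+\tfrac12|x-\xi|^2\big\},\qquad \xi\in\mathbb R^n .$$

Choose a Euclidean $\sqrt\varepsilon$-net $\xi_1,\dots,\xi_J$ in $[-1,2]^n$ with $J\le C\varepsilon^{-n/2}$, and put $f_j=\hat S(\xi_j,\cdot)$.

**Lemma 3.** *Each $f_j$ is concave and 1-Lipschitz. For every $(x,y)\in X\times Y$ there is an index $j$ such that, for all $G$ and $\lambda$,*

$$e(S(x,\cdot);y,\lambda)\le2e(f_j;y,\lambda)+\varepsilon .$$

*Proof.* For each $\xi$, the function $\hat S(\xi,\cdot)$ is a minimum of concave 1-Lipschitz functions, so it has both properties. Thus $E(\xi)=e(\hat S(\xi,\cdot);y,\lambda)$ is nonnegative on $\mathbb R^n$.

Let $\pi\in[-1,1]^n$ be a subgradient of $S(\cdot,y)$ at $x$, and set $\xi=x+\pi$. Then $x$ attains the minimum defining $\hat S(\xi,y)$. Hence $\hat S(\xi,g)\le S(x,g)+|\pi|^2/2$ for all $g\in Y$, with equality at $g=y$. This gives $e(S(x,\cdot);y,\lambda)\le E(\xi)$.

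Write $\xi=\xi_j+v$ with $|v|^2\le\varepsilon$. Using the minimizer for $\xi_j$ at both points $\xi_j\pm v$ shows that

$$\hat S(\xi_j+v,y)+\hat S(\xi_j-v,y)\le2\hat S(\xi_j,y)+|v|^2 .$$

Each $\hat S(\cdot,g)$ is convex, so $E(\xi_j+v)+E(\xi_j-v)\le2E(\xi_j)+\varepsilon$. Since $E(\xi_j-v)\ge0$, the result follows. □

For a concave 1-Lipschitz $f$ on $Y$ and $\mu\in\mathbb R^m$, define a gap function and its *caps* by

$$\Delta_\mu(y)=\max_{g\in Y}\{f(g)-\mu^\top g\}-f(y)+\mu^\top y,\qquad U_\mu(t)=\{y\in Y:\Delta_\mu(y)\le t\}.$$

The next lemma says that there are few essentially different small caps. It is a functional version of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [13]. We give a direct proof, using their idea of polar volumes and a packing argument in the style of [14].

**Lemma 4.** *There is a finite family $\mathcal U$ of caps $U_\mu(\varepsilon)$, $\mu\in M$, such that:*

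1. *each member contains an axis-parallel cube of side $\varepsilon/(2m)$;*
2. *$\sum_{U\in\mathcal U}1/\operatorname{vol}U\le C\varepsilon^{-m}$;*
3. *if $G$ meets every member, then $\min_\lambda e(f;y,\lambda)\le2\varepsilon$ for all $y\in Y$.*

*Proof.* Define the symmetric convex set

$$\Theta_\mu=\{w:\ w^\top(y-y')\le\varepsilon\ \ \forall y,y'\in U_\mu(\varepsilon)\}.$$

Let $y_0$ be a zero of the convex function $\Delta_\mu$. If $\Delta_\mu(y)=t>\varepsilon$, then $y_0+(\varepsilon/t)(y-y_0)\in U_\mu(\varepsilon)$. For $w\in\frac12\Theta_\mu$ it follows that

$$|w^\top(y-y_0)|\le\tfrac12\max\{\varepsilon,\Delta_\mu(y)\}\qquad\forall y\in Y.$$

Therefore $\Delta_{\mu+w}(y)=\Delta_\mu(y)+w^\top(y-y_0)+\alpha$ for a constant $\alpha\in[0,\varepsilon/2]$, and

$$U_\mu(\varepsilon)\subset U_{\mu+w}(2\varepsilon),\qquad U_{\mu+w}(\varepsilon)\subset U_\mu(2\varepsilon).\tag{3}$$

By convexity, a cap at level $2\varepsilon$ lies in a twofold dilation of the corresponding cap at level $\varepsilon$. So (3) implies

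$$\Theta_{\mu+w}\subset2\Theta_\mu,\qquad\Theta_\mu\subset2\Theta_{\mu+w}.\tag{4}$$

For $\mu\in M$ the function $\Delta_\mu$ is 2-Lipschitz, which gives property 1. Hence $\Theta_\mu$ lies in the $\ell_1$-ball of radius $2m$. It also contains the $\ell_1$-ball of radius $\varepsilon$. We may thus choose a finite maximal set of points $\mu_i\in M$ for which the sets $\mu_i+\frac1{10}\Theta_{\mu_i}$ are disjoint. Let $\mathcal U$ consist of the caps $U_{\mu_i}(\varepsilon)$.

By John's theorem, $U_\mu(\varepsilon)$ contains a translate of a centred ellipsoid $\mathcal E$ and lies in a translate of $m\mathcal E$. Then $\Theta_\mu\supset\frac{\varepsilon}{2m}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. Thus $\operatorname{vol}\Theta_\mu\ge c\varepsilon^m/\operatorname{vol}U_\mu(\varepsilon)$. The disjoint sets lie in a fixed bounded region, and summing their volumes gives property 2.

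Now take any $\mu\in M$. By maximality, $\mu+\frac1{10}\Theta_\mu$ meets some $\mu_i+\frac1{10}\Theta_{\mu_i}$. Applying (4) twice, through a common point, gives $\Theta_\mu\subset4\Theta_{\mu_i}$. Therefore $\mu\in\mu_i+\frac12\Theta_{\mu_i}$, and (3) gives $U_{\mu_i}(\varepsilon)\subset U_\mu(2\varepsilon)$. If $G$ meets every member of $\mathcal U$, we conclude that

$$\max_{g\in G}\{f(g)+\mu^\top(y-g)\}\ge f(y)-2\varepsilon\qquad\forall \mu\in M,\ y\in Y.$$

Property 3 follows from (2). □

**Theorem 1.** *Every $S\in\mathcal F$ has the following models with error at most $\varepsilon$ on $X\times Y$:*

*(a) a saddle model with at most $C\varepsilon^{-\min\{m,(2m+n)/4\}}$ prices and at most $C\varepsilon^{-(n+m)/2}$ cuts in total;*

*(b) a fixed-weight model with at most $C\varepsilon^{-m\min\{1,(n+2)/4\}}$ prices and at most $C\varepsilon^{-n/2}$ cuts at each price.*

*Proof.* It suffices to obtain error $6\varepsilon$. By Lemma 2, we need only find prices and weights with $e(S(x,\cdot);y,\lambda)\le5\varepsilon$. A uniform grid of $C\varepsilon^{-m}$ prices achieves this by putting all weight on the nearest price. It remains to prove the other bound in each minimum.

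(a) Apply Lemma 4 to each of $f_1,\dots,f_J$, and draw $k$ independent uniform points of $Y$. A cap of volume $v$ is missed with probability $(1-v)^k\le1/(kv)$. So the expected number of missed caps, over all $J$ families, is at most $CJ\varepsilon^{-m}/k$.

Take $k=\lceil\sqrt J\,\varepsilon^{-m/2}\rceil$ and add one point in each missed cap. For some outcome, the resulting set $G$ has at most

$$C\sqrt J\,\varepsilon^{-m/2}\le C\varepsilon^{-(2m+n)/4}$$

points. It meets every cap in every family, so Lemmas 3 and 4 give $S-S_G\le5\varepsilon$.

(b) Apply the same sampling argument to the single function $\bar f=J^{-1}\sum_jf_j$, with accuracy $\varepsilon/J$. We obtain at most $C(J/\varepsilon)^{m/2}\le C\varepsilon^{-m(n+2)/4}$ prices, and weights $\lambda(y)$ with $e(\bar f;y,\lambda(y))\le2\varepsilon/J$. This quantity is the average of the nonnegative numbers $e(f_j;y,\lambda(y))$, so each of them is at most $2\varepsilon$. Lemma 3 completes the proof. □

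These price sets can be used throughout a multistage problem. Suppose that every $\mathcal V_t$ belongs to $\mathcal F$, feasible trajectories stay in $X$, and the price recursion maps $Y$ into itself. Choose $G_t$ for $\mathcal V_t$ by Theorem 1(a). The Bellman operator and the map $S\mapsto S_G$ are monotone and commute with adding constants. By backward induction, applying (2) with $G_t$ after each Bellman step gives a lower bound within $T\varepsilon$ of the optimal value.

## 4. Construction and lower bounds

We now construct a saddle function that has a kink at every point of a fine price grid, each at a suitable physical state. The state records binary digits of the price. The use of digit expansions on different scales is borrowed from Whitney's counterexample on critical values [15]; see [16] for the quantitative theory of smooth maps. Put

$$\Phi_{n,m}(\varepsilon)=\begin{cases}\varepsilon^{-(2m+n)/4},&n<2m,\\ (\varepsilon\log(1/\varepsilon))^{-m},&n=2m,\\ \varepsilon^{-m},&n>2m.\end{cases}$$

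**Lemma 5.** *Let $q=2^l$ for an integer $l\ge0$. There is a map $\psi:\{0,\dots,q-1\}^m\to[0,D]^n$, linear in the binary digits of its argument with nonnegative coefficients, such that*

$$|\psi(j)-\psi(j')|^2\ge\|j-j'\|_\infty\qquad\forall j,j'.$$

*Here $D^2$ is at most $Cq^{2m/n}$ if $n<2m$, at most $Cq(l+1)^2$ if $n=2m$, and at most $Cq$ if $n>2m$.*

*Proof.* Number the digits $r=0,\dots,ml-1$ so that digit $r$ has place value $2^{\lfloor r/m\rfloor}$. Put $\gamma_r=2^{(r/m+1)/2}$ and

$$w_r=\gamma_r+w_{r-n}+w_{r-2n}+\cdots,$$

where terms with negative index are zero. If digit $r$ equals one, it contributes $w_r$ to coordinate $1+(r\bmod n)$ of $\psi$.

Let $r$ be the largest index at which the digits of $j$ and $j'$ differ. The corresponding coordinate of $\psi$ differs by at least $\gamma_r$, while $\|j-j'\|_\infty<2^{\lfloor r/m\rfloor+1}\le\gamma_r^2$. This proves the inequality.

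The sums $\sigma_r=w_r+w_{r-n}+\cdots$ satisfy $\sigma_r=\gamma_r+2\sigma_{r-n}$. They are therefore bounded by

$$D=\sqrt{2q}\sum_{k=0}^{\lfloor ml/n\rfloor}2^{k(1-n/(2m))}.$$

Summing this geometric series gives the three estimates. □

**Lemma 6.** *There is an integer $1\le L\le C\log(1/\varepsilon)$ with the following properties. Put $h=2^{-L}$ and $\Lambda=h\{0,\dots,2^L-1\}^m$. Then $\Lambda$ has at least $c\,\Phi_{n,m}(\varepsilon)$ points. Moreover, there are a number $s\ge\varepsilon/h$, a map $a:\Lambda\to X$, and a linear programming value function $S\in\mathcal F$ such that*

$$e(S(a(b),\cdot);b,\lambda)\ge s\sum_g\lambda_g\|g-b\|_1\tag{5}$$

*for all $b\in\Lambda$, all $G$ and all $\lambda$. The map $a$ is linear in the binary digits of $b$, with nonnegative coefficients.*

*Proof.* For now take any $L\ge1$ and $0\le l\le L$, and let $q=2^l$. For $b=hi$, define $a(b)=\psi(i\bmod q)/D$, with residues taken coordinatewise. Set

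$$s=\frac1{4m}\min\Big\{\frac1{hD^2},\frac{qh}2\Big\}\le\frac18 .$$

We claim that

$$|a(b)-a(b')|^2+|b-b'|^2\ge4s\|b-b'\|_1\qquad\forall b,b'\in\Lambda.\tag{6}$$

Write $b'=hi'$. If $\|i-i'\|_\infty\le q/2$, then taking residues does not decrease the absolute difference in any coordinate. Lemma 5 gives $|a(b)-a(b')|^2\ge\|b-b'\|_\infty/(hD^2)$. Otherwise $|b-b'|^2\ge(qh/2)\|b-b'\|_\infty$. Both cases imply (6).

Define $\ell_b(x)=\frac14\big(2a(b)^\top x-|a(b)|^2-|b|^2\big)$ and

$$S(x,y)=\min_{\mu\in M}\max_{b\in\Lambda}\big\{\ell_b(x)+\mu^\top(y-b)\big\}.\tag{7}$$

This is the value of a linear program with $x$ in the right-hand side and $y$ in the objective. It is convex in $x$, concave in $y$, and 1-Lipschitz on all of $\mathbb R^n\times\mathbb R^m$.

Fix $b\in\Lambda$, and take $x=a(b)$ and $\mu=-b/2+w$ with $\|w\|_\infty\le s$. Then $\mu\in M$. In (7), the term for $b'$ minus the term for $b$ equals

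$$-\tfrac14|a(b)-a(b')|^2-\tfrac14|b-b'|^2+w^\top(b-b'),$$

which is nonpositive by (6). So the term for $b$ attains the maximum. Also $S(a(b),b)\ge\ell_b(a(b))$. Given $g$, we choose $w=-s\operatorname{sign}(g-b)$ and obtain

$$S(a(b),g)\le S(a(b),b)-\tfrac12b^\top(g-b)-s\|g-b\|_1 .$$

Average over $\lambda$ and use $\frac12b^\top(\bar g-b)+\|\bar g-b\|_1\ge0$. This proves (5).

It remains to choose $l$ and $L$. We have $sh=\frac1{4m}\min\{D^{-2},qh^2/2\}$. Lemma 5 gives $sh\ge c\rho_L$ with the following choices:

- If $n<2m$, take $l=\lfloor2nL/(2m+n)\rfloor$ and $\rho_L=h^{4m/(2m+n)}$.
- If $n=2m$, take $l=L-\lceil\log_2L\rceil$ and $\rho_L=h/L$.
- If $n>2m$, take $l=L$ and $\rho_L=h$.

Let $L$ be the largest integer with $c\rho_L\ge\varepsilon$. Then $L\le C\log(1/\varepsilon)$. Since $\rho_{L+1}\ge\rho_L/4$, we also have $\rho_L\le C\varepsilon$. In each case this gives $h^{-m}\ge c\,\Phi_{n,m}(\varepsilon)$. □

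**Theorem 2.** *$N(\varepsilon)\ge c\,\Phi_{n,m}(\varepsilon)$ and $K(\varepsilon)\ge c\,\varepsilon^{-(n+m)/2}$.*

*Proof.* Apply Lemma 6 with $4\varepsilon$ in place of $\varepsilon$. The open $\ell_1$-balls of radius $h/2$ about the points of $\Lambda$ are disjoint. If $G$ has fewer points than $\Lambda$, it misses the ball about some $b$. By (2) and (5), $S-S_G\ge sh/2\ge2\varepsilon$ at $(a(b),b)$. Lemma 1 gives the first bound.

The second is the usual quadratic example. Let $S=(|x|^2-|y|^2)/2$. For a cut $(g,\ell)$, let $x_\ell$ minimize $S(\cdot,g)-\ell$ on $X$. Strong convexity gives $S(x,g)-\ell(x)\ge|x-x_\ell|^2/2$. Taking $\mu=-y$ in the saddle model yields

$$S(x,y)-\mathcal R_P(x,y)\ge\tfrac12\min_{(g,\ell)\in P}\big(|x-x_\ell|^2+|y-g|^2\big).$$

So the points $(x_\ell,g)$ must form a $\sqrt{2\varepsilon}$-net of $X\times Y$. □

Fixed weights are more expensive because the weights at one price must handle kinks that occur at several different physical states. The resulting bound holds even for the mean error.

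**Theorem 3.** *For every sufficiently small $\varepsilon$, there are a linear programming value function $S\in\mathcal F$ and a finite distribution on $X\times Y$ with the following property. Every fixed-weight model with mean error at most $\varepsilon$ has at least $c\,\Phi_{n,1}(\varepsilon)^m$ prices that each carry at least $c\,\varepsilon^{-n/2}$ cuts. In particular,*

$$N^{\rm f}(\varepsilon)\ge c\,\Phi_{n,1}(\varepsilon)^m,\qquad K^{\rm f}(\varepsilon)\ge c\,\varepsilon^{-n/2}\Phi_{n,1}(\varepsilon)^m .$$

*Proof.* Apply Lemma 6 with one price state and accuracy $32m^2\varepsilon$. Call the resulting objects $S^1$, $\Lambda$, $a$, $s$ and $h$. Let $X_\varepsilon=X\cap\sqrt\varepsilon\,\mathbb Z^n$ and define

$$p(x)=\max_{v\in X_\varepsilon}\tfrac14(2v^\top x-|v|^2),\qquad S(x,y)=p(x)+\frac1{2m}\sum_{i=1}^mS^1(x,y_i).$$

Then $S\in\mathcal F$. Draw $y=b$ uniformly from $\Lambda^m$. With probability $1/2$, set $x=a(b_i)$ for a uniformly random index $i$. Otherwise draw $x$ uniformly from $X_\varepsilon$.

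Writing $\lambda=\lambda(b)$, the error is the sum of two nonnegative terms:

$$e(S(x,\cdot);b,\lambda)+\sum_g\lambda_g\big(S(x,g)-W_g(x)\big).\tag{8}$$

For at least half of the points $b$, its conditional mean is at most $2\varepsilon$. Fix such a $b$. The mean under either rule for drawing $x$ is then at most $4\varepsilon$.

The first term of (8) is at least $\frac1{2m}\sum_ie(S^1(x,\cdot);b_i,\lambda^i)$, where $\lambda^i$ is the $i$th marginal of $\lambda$. The first rule and (5) therefore give

$$\sum_g\lambda_g\|g-b\|_1\le8m^2\varepsilon/s\le h/4 .$$

Thus at least half of the weight lies on prices with $\|g-b\|_1<h/2$. By the second rule, for one such $g$ the average of $S(\cdot,g)-W_g$ over $X_\varepsilon$ is at most $8\varepsilon$. This difference is then at most $16\varepsilon$ on at least half of $X_\varepsilon$.

We have $p(x)\le|x|^2/4$, with equality on $X_\varepsilon$. Hence a cut $\ell$ at $g$ also lies below the strongly convex function obtained by replacing $p$ with $|x|^2/4$. As in Theorem 2, there is a point $x_\ell$ with $S(x,g)-\ell(x)\ge|x-x_\ell|^2/4$ on $X_\varepsilon$. One cut is therefore within $16\varepsilon$ of $S(\cdot,g)$ at no more than $17^n$ points of $X_\varepsilon$. Since $X_\varepsilon$ has at least $\varepsilon^{-n/2}$ points, $g$ carries at least $c\,\varepsilon^{-n/2}$ cuts. Different points $b$ give different prices $g$. □

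The distribution in Theorem 3 can be generated by one stage of noise in the right-hand sides and prices. If the next stage is the last and has value $S$, then the mean error is the gap in the resulting lower bound on the optimal value.

## 5. The critical dimension

When $n=2m$, Theorems 1 and 2 leave open whether a uniform grid has optimal order. We show that it does not.

Call $y\in Y$ a *corner* of a saddle function $S$ if there are $x$, $\mu$ and $s>0$ with

$$S(x,y')\le S(x,y)+\mu^\top(y'-y)-s\|y'-y\|_1\qquad\forall y'\in Y.\tag{9}$$

The following lemma is an analogue of Sard's theorem. Its density argument is modelled on the one used by Bates [17] at critical smoothness.

**Lemma 7.** *Let $n=2m$, and let $S$ be a Lipschitz saddle function on the product of a cube in $\mathbb R^n$ with $Y$. Then its corners form a set of measure zero.*

*Proof.* We may take $\mu$ and $s$ rational in (9), so it suffices to treat one pair $(\mu,s)$. For each corresponding corner $y$, choose a point $x$ satisfying (9) and a subgradient $\pi$ of $S(\cdot,y)$ at $x$, bounded by the Lipschitz constant. Put $\zeta=x+\pi$. For two such corners, adding the two instances of (9) and the two subgradient inequalities gives

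$$2s\|y-y'\|_1\le(\pi-\pi')^\top(x-x')\le\tfrac14|\zeta-\zeta'|^2 .$$

Hence these corners lie in $\phi(H)$, where $H\subset\mathbb R^n$ is the compact closure of the chosen points $\zeta$, and $\phi$ satisfies $\|\phi(\zeta)-\phi(\zeta')\|_1\le|\zeta-\zeta'|^2/(8s)$ on $H$.

Fix an integer $k$. Tile $\mathbb R^n$ by cubes of side $r$, and divide each into $k^n$ equal subcubes. Call a cube *full* if all its subcubes meet $H$. In a full cube, any two points of $H$ are joined by a chain in $H$ with at most $k$ steps of length $O(r/k)$. The image of this part of $H$ therefore has diameter $O(r^2/k)$ and volume $O(r^nk^{-m})$. All full cubes together contribute volume $O(k^{-m})$.

Every other cube meeting $H$ contains a subcube in $\{\zeta:0<\operatorname{dist}(\zeta,H)\le\sqrt n\,r\}$. The volume of this set tends to zero with $r$, so for fixed $k$ there are $o(r^{-n})$ such cubes. Each contributes volume $O(r^{2m})=O(r^n)$. Let $r\to0$ and then $k\to\infty$. □

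**Theorem 4.** *$N(\varepsilon)=o(\varepsilon^{-m})$ as $\varepsilon\to0$ if and only if $n\le2m$.*

*Proof.* Only $n=2m$ remains. Take any sequences $S_i\in\mathcal F$ and $\varepsilon_i\to0$. After adding constants and passing to a subsequence, the uniformly Lipschitz envelopes $\hat S_i$ converge uniformly on $[-1,2]^n\times Y$ to a saddle function $S^\infty$.

Write $\varepsilon=\varepsilon_i$, and consider all the caps used for $S_i$ in the proof of Theorem 1(a). Their reciprocal volumes sum to at most $CJ\varepsilon^{-m}\le C\varepsilon^{-2m}$. It suffices to show, for each $\delta\in(0,1)$ and all large $i$, that $C\delta\varepsilon^{-m}$ points meet all these caps.

Call a cap *small* if its volume is at most $\delta^{-3}\varepsilon^m$. Draw $k=\lceil\delta\varepsilon^{-m}\rceil$ uniform points. Since $(1-v)^k\le(kv)^{-2}$, the expected number of missed caps that are not small is at most

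$$k^{-2}\cdot\delta^3\varepsilon^{-m}\cdot C\varepsilon^{-2m}\le C\delta\varepsilon^{-m}.$$

Fix an outcome that meets this bound, and add one point in each such cap.

A small cap $U_\mu(\varepsilon)$ is convex and contains a cube of side $\varepsilon/(2m)$. Its $\ell_1$-diameter is therefore at most $A\varepsilon$, where $A=C\delta^{-3}$. If $y_0$ is a zero of its gap function, convexity gives

$$\Delta_\mu(y)\ge\|y-y_0\|_1/A-\varepsilon\qquad\forall y\in Y.$$

Let $\Gamma$ be the compact set of subsequential limits, as $i\to\infty$, of points in small caps. The associated $\xi_j$ and $\mu$ range over compact sets, so we may pass to the limit in the last inequality. This shows that every point of $\Gamma$ is a corner of $S^\infty$. By Lemma 7, $\Gamma$ has measure zero.

Every neighbourhood of $\Gamma$ contains all small caps once $i$ is large. Their union therefore contains only $o(\varepsilon^{-m})$ points of the lattice $\frac{\varepsilon}{2m}\mathbb Z^m$. These points meet every small cap, which completes the proof. □

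## 6. An auto-regressive example

Theorem 2 concerns uniform error, whereas SDDP needs accuracy only at the states that matter to the policy. We now show that an optimal policy can itself lead to the difficult states. The constraints are deterministic, and the price has auto-regressive coefficient $1/2$, as in the first experiment of [5].

Apply Lemma 6 with accuracy $128n\varepsilon$. Let $y_0=0$ and

$$y_t=\tfrac12y_{t-1}+\tfrac12\omega_t,\qquad t=1,\dots,L,$$

where the $\omega_t$ are independent and uniform on $\{0,1\}^m$. Then $y_L$ is uniform on $\Lambda$, and its binary digits are the $\omega_{t,i}$. We can thus write

$$a(y_L)=\sum_{t,i}\omega_{t,i}d_{t,i},\qquad d_{t,i}\in\mathbb R^n_+,\qquad\sum_{t,i}d_{t,i}\in X.$$

Start from $x_0=0$. In stage $t\le L$, the control $u_t\in[0,1]^m$ has cost and transition

$$\sum_i(\tau_t-y_{t,i})u_{t,i},\qquad x_t=x_{t-1}+\sum_iu_{t,i}d_{t,i},$$

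where $\tau_t=\frac12-2^{-t-1}$. Stage $L+1$ has no noise, and $y_{L+1}=y_L/2$. It consists of the linear program (7) at $(x_L,2y_{L+1})$, with its objective multiplied by $\eta=1/(8n)$. Thus $\mathcal V_{L+1}=\eta S$. This instance depends on $\varepsilon$ and has $O(\log(1/\varepsilon))$ stages.

**Theorem 5.** *For every nonempty set $G\subset Y$ of at most $c\,\Phi_{n,m}(\varepsilon)$ prices, there is a second linear instance, differing only in the last stage, such that:*

1. *the two functions $\mathcal V_{L+1}$ agree at $(x,g)$ for all $x$ and all $g\in G$;*
2. *all cost-to-go functions of both instances belong to $\mathcal F$;*
3. *the optimal value of the second instance is smaller by at least $2\varepsilon$.*

*Proof.* Choose $c$ so that $G$ has at most a quarter as many points as $\Lambda$. The second instance has $\mathcal V_{L+1}=\eta S_G$. This is a linear programming value by (2), because each $S(\cdot,g)$ is polyhedral. Property 1 follows from Lemma 1, whose proof applies for all $x\in\mathbb R^n$.

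In both instances, the transition is a translation in $x$, so every $\mathcal V_t$ is $\eta$-Lipschitz in $x$. If $\mathcal V_{t+1}$ is 1-Lipschitz in $y$, then $\mathcal V_t$ has Lipschitz constant at most $\frac12(1+1)=1$ in $y$. This proves property 2.

Consider an optimal policy for the first instance. We have $y_{t,i}>\tau_t$ exactly when $\omega_{t,i}=1$. If $|y_{t,i}-\tau_t|>\eta\|d_{t,i}\|_1$, the effect of $u_{t,i}$ on the stage cost outweighs any effect on the cost-to-go. Optimality then forces $u_{t,i}=\omega_{t,i}$.

The variable $y_{t,i}-\tau_t$ is uniform on $2^t$ distinct odd multiples of $2^{-t-1}$. Hence $\mathbb P(|y_{t,i}-\tau_t|\le\delta)\le4\delta$ for every $\delta\ge0$. A union bound gives

$$\mathbb P\big(x_L\ne a(y_L)\big)\le4\eta\sum_{t,i}\|d_{t,i}\|_1\le4\eta n=\tfrac12 .$$

The probability that some $g\in G$ satisfies $\|g-y_L\|_1<h/2$ is at most $1/4$. So with probability at least $1/4$, (5) gives $(S-S_G)(x_L,y_L)\ge sh/2$.

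The same policy is feasible in stages $1,\dots,L$ of the second instance, and $S_G\le S$ everywhere. Its expected cost there is smaller by at least $\eta sh/8\ge2\varepsilon$. □

**Corollary 1.** *Run Algorithm 1 of [5] on the first instance, with any $\nu\ge1$, a sufficiently low initial bound, and any sequence of scenarios. As long as its cuts for $\mathcal V_{L+1}$ use at most $c\,\Phi_{n,m}(\varepsilon)$ distinct prices, its lower bound is at least $2\varepsilon$ below the optimal value.*

*Proof.* Let $G$ be the set of those prices. By property 1, the cuts for $\mathcal V_{L+1}$ are valid for the second instance. By property 2 and Lemma 1, saddle models built from valid cuts are lower bounds in that instance at every stage. Backward induction shows that all the algorithm's cuts, and its lower bound, are valid for the second instance. Property 3 gives the result. □

## 7. Conclusions

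For Lipschitz saddle functions in fixed dimension, the worst-case number of prices has exponent $\min\{m,m/2+n/4\}$. Saddle-cuts attain this exponent, and no valid bound based on the same price slices improves it. They need asymptotically fewer prices than a uniform grid exactly when $n\le2m$. Compared with fixed-weight interpolation, they reduce the worst-case number of cuts by a factor of order $\varepsilon^{-m/4}$ for $n=1$ and $\varepsilon^{-m/2}$ for $n\ge3$.

The upper bounds concern the best choice of prices and cuts, and we do not claim that random forward passes find this choice. The hard instances have a specially constructed last stage whose size grows as $\varepsilon$ decreases, so they need not reflect typical hydro models. The exact order remains open, within a factor $\log^m(1/\varepsilon)$, for the number of prices in saddle models when $n=2m$, and for fixed-weight models when $n=2$.
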